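# Distribution-free Safety Certificates for Unknown Piece-wise Polynomial Systems from Local Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics of a system are known, stochastic barrier functions can certify its safety from samples of an arbitrary noise. We show that the coefficients of the dynamics need not be known either. We consider piece-wise polynomial systems with a known partition, a known degree, a bounded safe set, and additive noise that is i.i.d. in each mode but otherwise arbitrary. The data are one-step transitions from states drawn uniformly from one cube in each mode.

From these data we build a model whose $T$-step failure probability matches the true one within $\epsilon$ on the square-root scale, from every initial state, with confidence $1-\beta$. Every barrier function of this model then certifies the true system. For a fixed degree, the sample size is polynomial in the dimension, the number of modes, and the size of the safe set relative to the cubes. Up to logarithms, it scales as $T(T+\ln(1/\beta))/\epsilon^2$.

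We prove that this scaling is optimal when $\epsilon$ is not exponentially small in $T$, and that sampling on a regular grid can require exponentially many transitions. Our estimator is computable but not efficient. We show that a polynomial-time estimator would solve the learning-with-errors problem.

## I. Introduction

A safety certificate for a stochastic system rests on a description of its dynamics and of its noise. Mathiesen et al. [1] removed the need for the second. For a piece-wise affine (PWA) system with known matrices, they compute a stochastic barrier function (SBF) from noise samples, with a guarantee that holds for every noise distribution. In practice, however, noise samples are obtained by subtracting a model from measured transitions, and that model is itself estimated. This raises the question studied here: *can safety be certified, for every noise distribution, when the coefficients of the dynamics are also unknown?*

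The usual approach is to bound the error in the coefficients and propagate it. This cannot be tight for all noise distributions. Under Gaussian noise, $N$ samples determine a coefficient only to order $N^{-1/2}$. Under other noise, changing one coefficient by $2^{-\Omega(T)}$ can move the failure probability from zero to one (Section VI). Importance weighting does not help either, because the trajectories to be certified leave the region where data were collected.

We answer the question positively, without bounding the error in the coefficients. The recorded transitions are used to drive a family of artificial systems, called replays. If a model behaves like the data in all replays, then a small fraction of its error can be inserted into a system with little effect on the failure probability. The insertion can be repeated, and an interpolation formula with integer weights assembles the full error from these fractions.

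For a known partition and degree, and uniform samples from one cube per mode, the contributions are:

- An inequality that bounds the difference between the failure probabilities of two systems, from any initial state, by their behaviour on the cubes (Theorem 1).
- A fitted model whose barrier functions, of any class, certify the true system. No Lipschitz constant, coefficient bound, moment, density or stability assumption is needed (Theorem 2 and Corollary 1).
- Lower bounds that match the dependence on horizon, accuracy and confidence up to logarithms for $\epsilon\ge2^{-T/10}$, together with obstructions to grid sampling and to efficient computation (Theorems 3 and 4).

Section II recalls two tools, Section III states the problem, and Section IV recalls SBFs. Section V contains the main results and Section VI the lower bounds. Proofs are in Section VIII.

*Related works.* The method of [1] was extended to known non-linear dynamics in [2]. Further bounds based on noise samples are given in [3]. For unknown dynamics, Salamati et al. [4] use a Lipschitz constant, a variance bound and samples from the whole state set. Their sample size is exponential in the dimension, although their class of systems is not parametric. Non-parametric abstractions with asymptotic guarantees appear in [5], and [6] surveys the area. Finite-sample identification bounds the coefficient error under moment [7] or symmetry [8] conditions. Block et al. [9] learn PWA systems with an unknown partition under a smoothness condition on the noise. We know of no earlier estimate of the failure probability that is uniform over both coefficients and noise distributions and uses only local data.

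Several ingredients are borrowed. The estimator is a minimum-distance estimator that makes residuals look independent of states, in the tradition of Manski [10] and Yatracos [11]. The fitted model is a residual bootstrap [12]. Integer interpolation along lines is standard in the self-correction of polynomials [13], and extrapolation from a small real ball appears in [14]. Periodic structure is used for cryptographic hardness of learning in [15]. The new step is the replay construction, which lets interpolation act on trajectory probabilities without any continuity.

### A. Notation

For $u,v\in[0,1]$ let $\rho(u,v)=|\sqrt u-\sqrt v|$. This is a metric, and
$$\rho(u,v)^2\le|u-v|\le2\rho(u,v).$$
The fractional part of $u\in\mathbb R$ is $\operatorname{frac}(u)$, and $u_+=\max(u,0)$. Degree means total degree. Probability spaces are complete, so suprema over the Borel-parameterised families below are measurable.

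## II. Preliminaries

### A. Relative deviations

For a class $\mathcal H$ of $\{0,1\}$-valued functions, let $\Pi_{\mathcal H}(k)$ be the largest number of patterns that it realises on $k$ points.

**Proposition 1** (Vapnik–Chervonenkis, see [16, Theorem 5.1]). *Let $\mathbb E_M$ be the average over $M$ i.i.d. samples. With probability at least $1-\beta$, every $h\in\mathcal H$ satisfies*
$$\rho(\mathbb E_Mh,\mathbb Eh)\le2\sqrt{\ln\big(8\Pi_{\mathcal H}(2M)/\beta\big)/M}.$$

This form combines the two one-sided bounds of [16] with $\sqrt u-\sqrt v\le(u-v)/\sqrt u$ for $u>v$.

### B. Sign patterns

**Proposition 2** (Warren, see [17, Corollary 2.1]). *Any $k\ge1$ real polynomials of degree at most $\kappa\ge1$ in $d$ variables realise at most $(8e\kappa k)^d$ sign vectors in $\{-1,0,1\}^k$.*

The cited bound is $(8e\kappa k/d)^d$ for $k\ge d$. For $k<d$ the claim is trivial.

## III. Problem statement

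### A. Piece-wise polynomial stochastic systems

Let $P_1,\dots,P_\ell$ be a known partition of $\mathbb R^n$, and let $\mathcal S$ be a known bounded safe set. Membership in each of these sets is determined by the signs of $m$ known polynomials of degree at most $m$. A *system* $\Sigma=(f,\mu)$ evolves as
$$\mathbf x(k+1)=f_i(\mathbf x(k))+\eta_i(k)\qquad\text{if }\mathbf x(k)\in P_i.\tag{1}$$
Each $f_i:\mathbb R^n\to\mathbb R^n$ is an unknown polynomial of degree at most $q$, where $q\ge1$ is known. The variables $\eta_i(k)$ are independent, and $\eta_i(k)$ has an unknown, arbitrary distribution $\mu_i$. The dynamics in [1] correspond to $q=1$ and $\mu_1=\dots=\mu_\ell$.

**Assumption 1.** Each $P_i$ contains a known cube $C_i=o_i+[-r,r]^n$. The data $D$ consist of $N$ transitions per mode,
$$(z_{ij},y_{ij}),\qquad y_{ij}=f_i(z_{ij})+\eta_{ij},\qquad j=1,\dots,N,$$
where $z_{ij}$ is uniform on $C_i$, $\eta_{ij}\sim\mu_i$, and all $z_{ij},\eta_{ij}$ are independent.

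Fix $R\ge r$ such that $\|x-o_i\|_\infty\le R$ for all $i$ and all $x\in\mathcal S\cap P_i$. The ratio $R/r$ measures how far we must extrapolate.

### B. Time-bounded probabilistic safety

For a horizon $T\ge1$, the failure probability is
$$p_\Sigma(x)=\mathbb P\{\mathbf x(k)\notin\mathcal S\text{ for some }k\le T\mid\mathbf x(0)=x\}.$$
For an initial set $X_0\subseteq\mathcal S$, the safety probability is $\zeta(\mathcal S,T)=1-\sup_{x\in X_0}p_\Sigma(x)$. Our goal is to estimate $p_\Sigma$ in the metric $\rho$, uniformly in $x$. This controls the additive error and is more demanding when failures are rare.

## IV. Stochastic barrier functions

**Definition 1.** Measurable functions $B_0,\dots,B_T:\mathbb R^n\to[0,\infty)$ form an SBF for $\Sigma$, with constants $\gamma,c\ge0$, if $B_0\le\gamma$ on $X_0$, every $B_k\ge1$ outside $\mathcal S$, and
$$\mathbb E_{\eta\sim\mu_i}B_{k+1}(f_i(x)+\eta)\le B_k(x)+c\qquad\text{for all }i,\ k<T,\ x\in\mathcal S\cap P_i.$$

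The SBFs of [1] are those with $B_0=\dots=B_T$.

**Proposition 3** (cf. [18]). *An SBF implies $\sup_{X_0}p_\Sigma\le\gamma+cT$, and some SBF attains equality.*

Indeed, by backward induction, the probability of failing within $T-k$ steps is at most $B_k+c(T-k)$. These probabilities themselves form an SBF with $c=0$.

## V. Data-driven barrier design with unknown coefficients

Section V-A shows that local behaviour determines safety in a stable way. Section V-B turns this into a finite-sample guarantee.

### A. Replays and extrapolation

Set
$$K=\lceil4nqR/r\rceil,\qquad t_s=s/K\quad(s=0,\dots,q),\qquad\Lambda=(2K)^q/q!.$$
Then $8\le\Lambda\le(28nR/r)^q$. Define a slightly smaller cube and its contraction towards a state $x$:
$$W_i=o_i+\big(1-\tfrac1{4n}\big)[-r,r]^n,\qquad W_i(x,s)=(1-t_s)W_i+t_sx.$$
Since $t_s\le r/(4nR)\le1/(4n)$, every $x\in\mathcal S\cap P_i$ satisfies
$$W_i(x,s)\subseteq C_i,\qquad\frac{\operatorname{vol}W_i(x,s)}{\operatorname{vol}C_i}\ge\big(1-\tfrac1{4n}\big)^{2n}\ge\frac12.\tag{2}$$

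A *block* consists of $T$ batches, numbered $0,\dots,T-1$. Each batch holds a list of $b$ transitions for each mode.

**Definition 2** (Replay). A replay is a triple $\tau=(x_0,s,F)$, where $x_0\in\mathbb R^n$, $s\in\{0,\dots,q\}$, and $F_1,\dots,F_\ell:\mathbb R^{2n}\to\mathbb R^n$ are polynomials of degree at most $q$. On a block, it proceeds for $k=0,1,\dots$ as follows.

1. If $x_k\notin\mathcal S$, stop with output 1. Otherwise, if $k=T$, stop with output 0.
2. Let $x_k\in P_i$. Select the first transition $(z,y)$ of mode $i$ in batch $k$ with $z\in W_i(x_k,s)$. If there is none, abort with output 0.
3. Set $x_{k+1}=y+F_i(x_k,z)$.

Let $\phi^b_\Sigma(\tau)$ be the probability of output 1 when the block is sampled from $\Sigma$ as in Assumption 1. We allow $b=\infty$. By (2), a replay aborts with probability at most $T2^{-b}$, so
$$|\phi^b_\Sigma(\tau)-\phi^\infty_\Sigma(\tau)|\le T2^{-b}.\tag{3}$$

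**Theorem 1** (Extrapolation). *Let $\Sigma,\Sigma'$ be systems of the form (1) with the same partition, safe set, cubes and degree bound $q$. Then*
$$\sup_x\rho\big(p_\Sigma(x),p_{\Sigma'}(x)\big)\le\Lambda\,\sup_\tau\rho\big(\phi^\infty_\Sigma(\tau),\phi^\infty_{\Sigma'}(\tau)\big).$$

The right-hand side involves only transitions that start in the cubes. The factor $\Lambda$ does not depend on the horizon, the coefficients or the noise.

### B. The fitted model and its certificates

A *candidate* is a tuple $g=(g_1,\dots,g_\ell)$ of polynomial maps of degree at most $q$. Its residuals are $\hat\eta^g_{ij}=y_{ij}-g_i(z_{ij})$. Its *residual model* is
$$\mathbf x(k+1)=g_i(\mathbf x(k))+\hat\eta^g_{iI_k}\qquad\text{if }\mathbf x(k)\in P_i,\tag{4}$$
where the $I_k$ are independent and uniform on $\{1,\dots,N\}$. Let $\hat p_g$ be the failure probability of (4).

To assess candidates, draw auxiliary points $z'_{ij}$ uniformly from $C_i$, independently of each other and of $D$. This needs no access to the system. Move each residual to its auxiliary point, obtaining the synthetic data
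$$D_g=\big\{\big(z'_{ij},\;g_i(z'_{ij})+\hat\eta^g_{ij}\big)\big\}.$$
For the true dynamics, $D_f$ has the same distribution as $D$.

Let $N=MTb$, and split the indices $j$ into $M$ blocks. Write $\hat\phi(\tau,D)$ for the average output of $\tau$ over the blocks of $D$. The estimator $\hat f$ is any solution of the replay program
$$\min_g\ \Delta(g),\qquad\Delta(g)=\max_\tau\rho\big(\hat\phi(\tau,D),\hat\phi(\tau,D_g)\big).\tag{RP}$$
Both extrema are attained, because the averages take finitely many values. The condition $\Delta(g)\le u$ is a first-order formula over the reals, so (RP) can be solved by quantifier elimination.

Given $\epsilon,\beta\in(0,1)$, put
$$\delta=\frac{\epsilon}{7\Lambda},\qquad b=\Big\lceil\log_2\frac T{\delta^2}\Big\rceil,\qquad d=3\ell n\binom{2n+q}{q},$$
$$\Gamma=(2q+3)\Big[16eM(T+1)\,m(m+2n\ell b)\big((q+1)\ell b\big)^T\Big]^d.$$

**Theorem 2** (Finite-sample guarantee). *Let $\Sigma$ be any system of the form (1). Suppose that Assumption 1 holds with $N=MTb$, where*
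$$M\ge4\delta^{-2}\ln\frac{16\Gamma}{\beta\delta^2}.\tag{5}$$
*With probability at least $1-\beta$ over the data and auxiliary points, $\Delta(f)\le2\delta$ and*
$$\sup_x\rho\big(p_\Sigma(x),\hat p_g(x)\big)\le\Lambda\big(\Delta(g)+5\delta\big)\quad\text{for every candidate }g.\tag{6}$$
*On this event, every solution $\hat f$ of (RP) satisfies*
$$\sup_x\Big|\sqrt{p_\Sigma(x)}-\sqrt{\hat p_{\hat f}(x)}\Big|\le\epsilon.\tag{7}$$
*Condition (5) can be met with*
$$N=O\!\left(\frac{\Lambda^2}{\epsilon^2}\;T\Big(dT+\ln\frac1\beta\Big)\ln^2\frac{dmT\Lambda}{\epsilon}\right),\tag{8}$$
*where the implied constant is absolute.*

For PWA systems, $\Lambda\le10nR/r$ and $d\le9\ell n^2$. Applying Proposition 3 to the residual model gives the certificate.

**Corollary 1.** *On the event of Theorem 2, every SBF of the residual model of $\hat f$ yields*
$$\zeta(\mathcal S,T)\ge1-\big(\sqrt{\gamma+cT}+\epsilon\big)^2.$$
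*The SBF may belong to any function class and may depend on the data in any way. If $p^\star=\sup_{X_0}p_\Sigma$, the best time-varying SBF certifies a failure probability of at most $(\sqrt{p^\star}+2\epsilon)^2$.*

**Remark 1.** For PWA systems with polyhedral sets, the linear program of [1] can be run on $\hat f$, with the residuals of each mode as its scenarios and with zero buffer. It imposes the barrier inequality for every residual, and hence for their average. Corollary 1 then applies regardless of the number of barrier pieces.

**Remark 2.** If $p^\star\le\pi$, the choice $\epsilon=\sqrt\pi/2$ allows the level $4\pi$ to be certified. Up to logarithms, (8) is then linear in $1/\pi$ and in $\ln(1/\beta)$, as in the scenario approach.

**Remark 3.** Bounded controller gains can be appended to the state as constant coordinates. Suppose that the closed loop has the form (1), and that states and gains are sampled jointly from the cubes. Then (7) holds for all gains at once. The gains that are best for the fitted model are therefore within $2\epsilon$ of optimal, in the metric $\rho$, for the true system.

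## VI. Benchmarks and lower bounds

We assess Theorem 2 analytically. An estimator is *$(\epsilon,\beta)$-accurate* on a family of systems if, for each member and each given $x_0$, it returns $\hat p$ with $\rho(\hat p,p_\Sigma(x_0))\le\epsilon$ with probability at least $1-\beta$.

The main benchmark is a three-mode PWA system with state $(a,v_1,v_2,v_3,v_4)\in\mathbb R^{n-4}\times\mathbb R^4$. For $T\ge4$, let $L=\lfloor T/2\rfloor-1$ and $J=2^{L-1}$.

| Region | Dynamics $f_i$ | Cube |
|---|---|---|
| $v_4<\frac12$ | $(a,\ 2^{-L}\theta^\top a,\ 0,\ v_1,\ v_2)$ | $[0,1]^{n-1}\times[-1,0]$ |
| $v_4\ge\frac12,\ v_3<\frac12$ | $(a,\ 0,\ 0,\ 2v_3,\ v_4+1/T)$ | $[0,1]^{n-2}\times[-1,0]\times[1,2]$ |
| $v_4\ge\frac12,\ v_3\ge\frac12$ | $(a,\ 0,\ 0,\ 2v_3-1,\ v_4+1/T)$ | $[0,1]^{n-2}\times[1,2]^2$ |

The only unknown coefficients are $\theta\in\mathbb R^{n-4}$. In every mode the noise is $(0,2^{-L}\xi,\chi,0,0)$, where $\xi\in[0,J)$, $\chi\in\{0,1\}$ and $\mathbb P\{\chi=1\}=\alpha$. The safe set is
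$$\mathcal S=[-3,3]^n\setminus\{v_4=1+L/T,\ v_3\ge\tfrac12\},$$
so we may take $R/r=10$. The system waits for a noise value with $\chi=1$, stores the corresponding $v_1$, and tests one of its binary digits.

**Theorem 3** (Sample size). *Let $\epsilon\le1/10$ and $\beta\le1/4$. There are absolute constants $c_0,T_0>0$ such that every $(\epsilon,\beta)$-accurate estimator obeys the following bounds.*

*(a) On the benchmark with $n=5$, if $T\ge T_0$ and $\epsilon\ge2^{-T/10}$, then*
$$N\ge c_0\,T\big(T+\ln(1/\beta)\big)/\epsilon^2.$$
*The bound $N\ge c_0T^2/\epsilon^2$ holds even if the noise distribution is known.*

*(b) On the benchmark with $n=5$, suppose that the sampled states are instead chosen, independently of the noise, from the points of $Q^{-1}\mathbb Z^5$ in the cubes, where $Q$ is a positive integer. Then $NQ\ge2^{\lfloor T/2\rfloor-3}$.*

*(c) On scalar one-mode systems of degree $q$, with $T=1$ and known Gaussian noise, $N\ge(R/r)^{2q}/16$.*

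Part (a) matches (8) up to logarithms. With known dynamics and one initial state, simulation on disjoint groups of noise samples needs only $O(T\ln(1/\beta)/\epsilon^2)$ samples, by Proposition 1. At fixed confidence, a single unknown coefficient therefore costs a factor $T$.

A full grid has $N\ge Q$, so (b) forces $N=2^{\Omega(T)}$ for such a design. Part (c) shows that the exponent of $R/r$ in (8) cannot be lowered.

For the computational bound, we use the torus form [20] of learning with errors (LWE) [19]. A secret $\theta$ is uniform on $\{0,1\}^{n'}$. Samples are $(a,\operatorname{frac}(\theta^\top a+\omega))$, where $a$ is uniform on $[0,1]^{n'}$ and $\omega\in[0,1)$ is an independent error. We assume that $\omega$ has a known, efficiently samplable law and lies within $0.01$ of $\{0,1\}$ with probability at least $0.99$. The task is to distinguish such samples from uniform ones. It is conjectured to be hard for suitable wrapped Gaussian errors. Both problems below are taken in the same model of real arithmetic.

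**Theorem 4** (Computation). *If an estimator is $(0.1,0.1)$-accurate on the benchmark, with time and sample size polynomial in $n$ and $T$, then LWE can be decided in polynomial time with advantage at least $1/3$ for all large $n'$.*

## VII. Conclusions

For piece-wise polynomial systems with additive noise, random transitions from one cube per mode determine the safety probability throughout a bounded safe set. For a fixed degree, polynomially many transitions suffice for all coefficients and all noise distributions.

The result requires a known partition and degree, exact state measurements, and uniform sampling. Its constants are large, and we have not shown that its dependence on $n$ and $\ell$ is optimal. If LWE is hard, efficient methods must restrict the systems or give up tightness.

## VIII. Technical proofs

### A. Proof of Theorem 1

Write $\Sigma=(f,\mu)$, $\Sigma'=(g,\nu)$ and $h_i=g_i-f_i$. Let $\sigma$ be the supremum over replays in the theorem, and fix $x_0$.

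*Step 1: intermediate processes.* For $a\in\mathbb Z^{q+1}$ define
$$H_i^a(x,w)=f_i(x)+\sum_{s=0}^qa_s\,h_i\big((1-t_s)w+t_sx\big).$$
Consider the process that starts at $x_0$ and moves from $x\in P_i$ to $H_i^a(x,w)+\xi$. At each step, $w$ and $\xi$ are fresh and independent, and $w$ is uniform on $W_i$. Let $U(a)$ be the failure probability when $\xi\sim\mu_i$, and let $V(a)$ be the failure probability when $\xi\sim\nu_i$. Clearly $U(0)=p_\Sigma(x_0)$.

*Step 2: one unit of error.* Let $\mathbf e_0,\dots,\mathbf e_q$ be the unit vectors. We claim that
$$\rho\big(U(a),V(a+\mathbf e_s)\big)\le\sigma\qquad\text{for all }a\text{ and }s.\tag{9}$$
Take the replay $\tau=(x_0,s,F)$ with
$$F_i(x,z)=H_i^a\Big(x,\frac{z-t_sx}{1-t_s}\Big)-f_i(z).$$
This is a polynomial of degree at most $q$ in $(x,z)$.

Run the replay with $b=\infty$, and condition on its history up to a state $x_k=x\in\mathcal S\cap P_i$. Batch $k$ is independent of this history, and the selection looks only at the starting points of its transitions. By (2), the selected $z$ is therefore uniform on $W_i(x,s)$. The noise $\xi$ in the selected transition is independent of $z$ and keeps its original law. Consequently $w=(z-t_sx)/(1-t_s)$ is uniform on $W_i$ and independent of $\xi$.

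On data from $\Sigma$, we have $y=f_i(z)+\xi$ with $\xi\sim\mu_i$, and the next state is $H_i^a(x,w)+\xi$. Thus $\phi_\Sigma^\infty(\tau)=U(a)$.

On data from $\Sigma'$, we have $y=g_i(z)+\xi$ with $\xi\sim\nu_i$. Since $z=(1-t_s)w+t_sx$, the next state is
$$H_i^a(x,w)+h_i(z)+\xi=H_i^{a+\mathbf e_s}(x,w)+\xi.$$
Thus $\phi_{\Sigma'}^\infty(\tau)=V(a+\mathbf e_s)$, which proves (9).

*Step 3: integer interpolation.* Every univariate polynomial $\psi$ of degree at most $q$ satisfies $\psi(K)=\sum_{s=0}^q\lambda_s\psi(s)$, where
$$\lambda_s=\prod_{\substack{0\le k\le q\\k\ne s}}\frac{K-k}{s-k}=(-1)^{q-s}\binom Ks\binom{K-s-1}{q-s}.$$
These weights are integers. They sum to one, and
$$\|\lambda\|_1\le\sum_{s=0}^q\frac{K^q}{s!(q-s)!}=\Lambda.$$
Apply the formula to each coordinate of $\psi(u)=h_i\big(w+\frac uK(x-w)\big)$. Since $\psi(K)=h_i(x)$, we obtain $H_i^\lambda(x,w)=g_i(x)$ for all $w$. Hence $V(\lambda)=p_{\Sigma'}(x_0)$.

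*Step 4: alternation.* Because its entries are integers summing to one, $\lambda$ can be written as
$$\lambda=\mathbf e_{s_1}-\mathbf e_{s_2}+\mathbf e_{s_3}-\dots+\mathbf e_{s_{\|\lambda\|_1}}.$$
By (9), consecutive terms of
$$U(0),\quad V(\mathbf e_{s_1}),\quad U(\mathbf e_{s_1}-\mathbf e_{s_2}),\quad\dots,\quad V(\lambda)$$
are at distance at most $\sigma$. The triangle inequality gives $\rho(U(0),V(\lambda))\le\Lambda\sigma$. ∎

### B. Proof of Theorem 2

For a fixed candidate $g$, let $\nu_i^g$ be the law of $y_{i1}-g_i(z_{i1})$, and put $\Sigma_g=(g,\nu^g)$. The auxiliary points are independent of the residuals. Hence $D_g$ is distributed exactly as data from $\Sigma_g$ under Assumption 1. Moreover, $\Sigma_f=\Sigma$.

*Step 1: a class of tests.* Regard a block together with its auxiliary points as one sample. There are $M$ such i.i.d. samples. Let $\mathcal H$ consist of the following functions of a sample:

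1. The output of any replay $\tau$ on the real block. Its mean is $\phi^b_\Sigma(\tau)$.
2. The output of any replay $\tau$ on the synthetic block of any $g$. Its mean is $\phi^b_{\Sigma_g}(\tau)$.
3. The failure indicator of (4), for any $g$ and $x_0$, with $I_k$ equal to the first index of batch $k$. Its mean is $p_{\Sigma_g}(x_0)$.

Separating the values of $s$ gives $2q+3$ families. Each is parameterised by $x_0$ and the coefficients of $F$ and $g$, hence by at most $d$ real numbers.

Fix a family and a sample. An itinerary records the mode and the selected position in the batch at each completed step. There are at most $(T+1)(\ell b)^T$ itineraries of length at most $T$.

Along a fixed itinerary, $x_k$ is a polynomial in the parameters. Its degree $\kappa_k$ satisfies $\kappa_0=1$ and $\kappa_{k+1}\le1+q\kappa_k$, so $\kappa_k\le(q+1)^k$. The next decision is determined by the signs of the $m$ defining polynomials at $x_k$, together with at most $2n\ell b$ affine functions of $x_k$ that describe membership in the sets $W_i(x_k,s)$.

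The outputs on $2M$ samples are therefore determined by the signs of at most
$$2M(T+1)(\ell b)^T(m+2n\ell b)$$
polynomials of degree at most $m(q+1)^T$. Proposition 2 gives $\Pi_{\mathcal H}(2M)\le\Gamma$.

Let $\mathcal E$ be the event that $\rho(\mathbb E_Mh,\mathbb Eh)\le\delta$ for all $h\in\mathcal H$. By Proposition 1 and (5),
$$\mathbb P(\mathcal E^c)\le\beta\delta^2/2.\tag{10}$$

*Step 2: comparison with $\Sigma_g$.* On $\mathcal E$, the identity $\Sigma_f=\Sigma$ gives $\Delta(f)\le2\delta$. By (3) and the choice of $b$, replacing $\phi^b$ by $\phi^\infty$ costs at most $\delta$ in the metric $\rho$. Hence, for all $g$ and $\tau$,
$$\rho\big(\phi_\Sigma^\infty(\tau),\phi_{\Sigma_g}^\infty(\tau)\big)\le\Delta(g)+4\delta.$$
Theorem 1 yields, simultaneously for all $g$ and $x$,
$$\rho\big(p_\Sigma(x),p_{\Sigma_g}(x)\big)\le\Lambda\big(\Delta(g)+4\delta\big).\tag{11}$$

*Step 3: comparison with the residual model.* We average over permutations, following Hoeffding [21]. Permute the indices $1,\dots,N$ simultaneously in all modes. Call a permutation *bad* if $\mathcal E$ fails for the permuted data and auxiliary points. Each permutation preserves their distribution. By (10) and Markov's inequality, with probability at least $1-\beta/2$ the fraction of bad permutations is at most $\delta^2$. Assume this event.

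Fix any $g$ and $x$, and write $u=p_{\Sigma_g}(x)$. Let $\tilde p$ be the failure probability of (4) when its $T$ indices are drawn without replacement. Then $\tilde p$ is the average, over all permutations, of the empirical mean of the corresponding function of type 3. For a permutation that is not bad, this mean lies between $(\sqrt u-\delta)_+^2$ and $(\sqrt u+\delta)^2$. Therefore
$$(\sqrt u-\delta)_+^2-\delta^2\le\tilde p\le(\sqrt u+\delta)^2+\delta^2.$$

Condition (5) implies $M\ge T/\delta^2$, since $\Gamma\ge2^T$. Independent indices thus contain a repetition with probability at most $T^2/(2N)\le\delta^2$. It follows that $|\hat p_g(x)-\tilde p|\le\delta^2$, and so
$$\rho\big(\hat p_g(x),p_{\Sigma_g}(x)\big)\le(1+\sqrt2)\delta\le\Lambda\delta.$$

The two events hold together with probability at least $1-\beta$. Adding the last bound to (11) proves (6). Since $\Delta(\hat f)\le\Delta(f)\le2\delta$, inequality (7) follows.

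*Step 4: sample size.* Condition (5) has the form $M\ge A+A'\ln M$, where
$$A'=\frac{4d}{\delta^2},\qquad A=O\Big(\delta^{-2}\Big(dT\ln\frac{dmT\Lambda}\epsilon+\ln\frac1\beta\Big)\Big).$$
Since $\ln M\le M/(2A')+\ln(2A')$, it holds for $M=\lceil2A+2A'\ln(2A')\rceil$. Multiplying by $Tb$ gives (8). ∎

### C. Proof of Theorem 3

We use the standard reduction to testing. Suppose that the failure probabilities of two families are more than $2\epsilon$ apart in $\rho$. An accurate estimator then distinguishes the families. Any two mixtures of their respective data laws must therefore have total variation distance at least $1-2\beta\ge1/2$.

Start the benchmark at $x_0=(a_0,0,0,0,0)$, where $a_0\in[0,1]^{n-4}$ and $0\le\theta^\top a_0\le J$. Then $v_1$ and $v_3$ stay in $[0,1)$, and the state stays in $[-3,3]^n$ up to time $T$.

Let $k$ be the first time with $\chi(k)=1$. At time $k+2$ we have $v_4=1$ and $v_3=2^{-L}(\theta^\top a_0+\xi(k))$. After $L$ further steps, $v_4=1+L/T$ and $v_3=\operatorname{frac}(\theta^\top a_0+\xi(k))$. Failure is possible only at that time, which is within the horizon exactly when $k<\lceil T/2\rceil$. Thus
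$$p_\Sigma(x_0)=\big(1-(1-\alpha)^{\lceil T/2\rceil}\big)\;\mathbb P\big\{\operatorname{frac}(\theta^\top a_0+\xi)\ge\tfrac12\;\big|\;\chi=1\big\},\tag{12}$$
with value zero if $\alpha=0$.

The data depend on $\theta$ only through the $N$ triples $(a,\chi,Y)$ from the first mode, where $Y=\theta^\top a+\xi$. The remaining data can be generated from the noise law without knowing $\theta$.

In (a) and (b), let $\xi$ be uniform on $[0,J)$ given $\chi=0$. Given $\chi=1$, let it be uniform on $\{u\in[0,J):\operatorname{frac}(u)<1/2\}$.

*Part (a).* Take $a_0=1$, $\alpha=20\epsilon^2/T$ and $Q=2^{\lfloor L/2\rfloor}$. For $\iota\in\{0,1\}$, let family $\iota$ consist of the values
$$\theta\in\{0,\dots,Q-1\}+\iota/2.$$
By (12), the failure probability is zero in family 0. In family 1 it is at least $1-e^{-10\epsilon^2}\ge9\epsilon^2$.

Replace every $Y$ by $Y\bmod J$. This changes the data with probability at most $NQ/J$. As a reference law, take $a$, $\chi$ and $Y$ independent, with $a$ uniform on $[0,1]$, $\chi$ Bernoulli$(\alpha)$, and $Y$ uniform on $[0,J)$. Relative to this law, a modified triple has density
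$$G_\theta=1+\chi\operatorname{sq}(Y-\theta a),$$
where $\operatorname{sq}(u)=1$ if $\operatorname{frac}(u)<1/2$ and $\operatorname{sq}(u)=-1$ otherwise.

If $\theta-\theta'$ is a non-zero integer, then $Y-\theta a$ and $Y-\theta'a$ are independent and uniform modulo one under the reference law. Within a family, therefore,
$$\mathbb E[G_\theta G_{\theta'}]=1+\alpha\mathbf 1\{\theta=\theta'\}.$$
For $N$ triples, the uniform mixture over either family thus has chi-square divergence $((1+\alpha)^N-1)/Q$ from the reference law. Total variation is at most half the square root of this divergence. The two original mixtures are consequently at distance at most
$$\sqrt{e^{\alpha N}/Q}+2NQ/J.$$

Suppose that $\alpha N\le\frac12\ln Q$. Then $N\le T^22^{T/5}$, because $\epsilon\ge2^{-T/10}$. Also $Q/J\le2^{2-T/4}$. The distance is then at most $Q^{-1/4}+8T^22^{-T/20}$, which is below $1/2$ for $T\ge T_0$. This contradiction shows that
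$$N>\frac{\ln Q}{2\alpha}=\Omega(T^2/\epsilon^2).$$
The noise law was the same throughout.

For the confidence term, fix $\theta=1/2$ and compare the above $\alpha$ with $\alpha=0$. Under the former, with probability $(1-\alpha)^{3N}$ no transition has $\chi=1$. Conditionally on this event, the data have their law under $\alpha=0$. The estimator then returns $\hat p\le\epsilon^2$ with probability at least $1-\beta$, which is an error. Hence $(1-\alpha)^{3N}(1-\beta)\le\beta$, and $N=\Omega(T\ln(1/\beta)/\epsilon^2)$. The two bounds together give (a).

*Part (b).* Take $\alpha=1$, $a_0=1/(2Q)$ and $\theta\in\{0,Q\}$. By (12), the failure probabilities are zero and one. At a grid point, the two laws of $Y$ differ by an integer shift of size at most $Q$, so their total variation distance is at most $Q/J$. Therefore $NQ/J\ge1/2$, which is the claim.

*Part (c).* Take $\mathcal S=[-2,2]$, $C_1=[-r,r]$, $R=2$ and $x_0=2$. Let $f(x)=2\pm(x/2)^q$, with centred Gaussian noise of variance $1/4$. One failure probability exceeds $0.97$ and the other is below $0.03$. The Kullback–Leibler divergence per transition is at most $8(r/R)^{2q}$. Pinsker's inequality gives $1/2\le\sqrt{4N(r/R)^{2q}}$. ∎

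### D. Proof of Theorem 4

Take $n=n'+4$ and $T=2n'+4$, so that $J=2^{n'}$. Consider the benchmark in which $\theta$ is the LWE secret, $\alpha=1$, and $\xi=\omega+Z$, with $Z$ independent and uniform on $\{0,\dots,J-1\}$.

From a sample $(a,u)$, form $Y=u+Z$ with a fresh $Z$. In the LWE case, $u=\theta^\top a+\omega-k$ for an integer $0\le k\le n'$. Conditionally on $(a,\omega)$, the law of $Y$ is therefore within $n'/J$ in total variation of the law of $\theta^\top a+\omega+Z$. Generate the remaining data from the known noise law. The result is within $Nn'/J=o(1)$ of genuine benchmark data.

Take one more sample $(a_0,u_0)$. Run the estimator at $x_0=(a_0,0,0,0,0)$, with output zero if it exceeds its time bound. Accept if
$$\mathbf 1\{\hat p\ge\tfrac12\}=\mathbf 1\{u_0\ge\tfrac12\}.$$
For uniform samples, the acceptance probability is exactly $1/2$.

In the LWE case, $\theta\ne0$ with probability $1-o(1)$, and then $\operatorname{frac}(\theta^\top a_0)$ is uniform. With probability $0.96$, it is farther than $0.01$ from $\{0,\frac12,1\}$. On this event, put $\iota=\mathbf 1\{\operatorname{frac}(\theta^\top a_0)\ge1/2\}$.

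Then $\mathbf 1\{u_0\ge1/2\}=\iota$ with probability at least $0.99$. By (12), also $|p_\Sigma(x_0)-\iota|\le0.01$, so an accurate estimate satisfies $\mathbf 1\{\hat p\ge1/2\}=\iota$. The acceptance probability is thus at least $1-0.04-0.01-0.1-o(1)$, and the advantage exceeds $1/3$ for large $n'$. ∎
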